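\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\val}{val}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Envy-Free Bundles from a Nearly Optimal Number of Spare Houses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider house allocation with bundles: each of $n$ agents is to receive $k$ houses, and ranks the $k$-element bundles arbitrarily in at most $r$ tiers of indifference. We prove that $O(nr\log^6 n)$ spare houses guarantee the existence of an envy-free assignment. The bound holds for every number of agents and does not depend on $k$. It is optimal up to the polylogarithmic factor, and up to this factor it extends the Alon--Frankl--Lov\'asz theorem from identical to arbitrary preferences. As a consequence, arbitrary valuations with values in $[0,1]$ admit an allocation with bundles of equal size and envy at most $\varepsilon$ that leaves only $O(\varepsilon^{-1}n\log^6 n)$ houses unassigned.
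\end{abstract}

\section{Introduction}

An assignment of houses to agents is \emph{envy-free} if no agent prefers what another agent receives to what she receives herself. Such an assignment is easier to come by when houses are plentiful, because contested houses can then be left empty. \citet{GSV19} made this precise for $n$ agents who receive one house each. They gave a polynomial-time algorithm that finds an envy-free assignment whenever there is one, and showed that $O(n\log n)$ houses suffice with high probability under uniformly random rankings. \citet{MS21} later located the threshold at $en$ houses.

In this paper, we ask how many spare houses are needed in the worst case, and we allow each agent to receive several houses. Formally, there are agents $N=\{1,\dots,n\}$ and houses $M=\{1,\dots,m\}$. A \emph{bundle} is a set of $k$ houses. Agent $i$ places every bundle $A$ in a tier $u_i(A)\in\{1,\dots,r\}$, where higher tiers are better. We assume nothing else about $u_i$, so houses may be complements or substitutes in any pattern. An \emph{assignment} consists of disjoint bundles $A_1,\dots,A_n$, and it is envy-free if $u_i(A_i)\ge u_i(A_j)$ for all $i,j$. Let $\mu(n,k,r)$ be the least $m$ for which every such instance has an envy-free assignment. A limit on the number of tiers is unavoidable, since no supply of houses helps agents who share a strict ranking.

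A standard example shows that $\mu(n,k,r)\ge nk+(n-1)(r-1)$. Take $n-1$ houses of each quality $2,\dots,r$ and $nk-1$ houses of quality $1$, and let everyone judge a bundle by its best house. Envy-freeness requires $n$ disjoint bundles in the same tier, and there are too few houses of each quality for this.

The example is the worst one in two special cases. When $k=1$, each iteration of the algorithm of \citet{GSV19} finds a minimal Hall violator of some size $z\le n$ and discards $z-1$ houses, which exhausts a tier for each of $z$ agents. A house always remains, so each agent loses at most $r-1$ tiers, and at most $(n-1)(r-1)$ houses are discarded. When all agents have the same ranking, the sufficiency of $nk+(n-1)(r-1)$ houses is the theorem of \citet{AFL86}, whose case $n=2$ is Kneser's conjecture \citep{Lovasz78}. For different rankings and general $k$, one can cut $M$ into bundles in advance and treat these as single houses. However, this takes about $nkr$ houses, of which only $nk$ are assigned.

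Our main result (Theorem~\ref{thm:main}) is that for all $n,r\ge2$ and $k\ge1$,
\[
(n-1)(r-1)\;\le\;\mu(n,k,r)-nk\;\le\;O(nr\log^6 n).
\]
Up to a polylogarithmic factor in $n$, arbitrary rankings of large bundles therefore need no more spare houses than a common ranking of single houses. We deduce a nearly tight bound on the number of houses that must be left out to reduce envy to $\varepsilon$ under arbitrary valuations in $[0,1]$. We then show that the total number of houses is $\mu(n,k,r)=\Theta(n(k+r))$, with no logarithmic loss. Our proofs are topological and do not give an efficient algorithm.

Two obstacles have to be overcome. First, arguments that use a symmetry among the $n$ bundles typically require $n$ to be a prime power (see \citealp{AK21}), and the reduction to primes of \citet{AFL86} relies on identical preferences. We work instead with long cyclic sequences of sets in which any $n$ consecutive sets are disjoint, so that only the length of the sequence has to be prime. Second, making all agents indifferent between all sets costs about $n$ houses per agent and tier, or $n^2r$ in total. To save a factor of nearly $n$, we eliminate only the Hall violators. Roughly speaking, a violator on the scale of $T$ agents costs about $T$ houses, and it persists until about $T$ agents have changed tiers.

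We are not aware of earlier bounds on $\mu(n,k,r)$ beyond what follows from the work above. For non-additive valuations, exact envy-freeness has been established with high probability when every agent renames the items at random \citep{BHPV24,Manurangsi26}. Worst-case results usually let an agent disregard some items when she compares bundles \citep{BLV25}. For instance, \citet{CKMS21} obtain envy-freeness up to any good for monotone valuations while leaving fewer than $n$ goods unallocated. With arbitrary rankings of bundles and no spare houses, even envy-freeness up to a fixed number of swaps can fail \citep{BFD26}. Kneser graphs have also been used to divide goods between two groups of agents \citep{KSV20,AJ26}. Finally, the equivariant index of spaces of periodic sequences was studied by \citet{TTY22} for a problem in topological dynamics.

\section{Our Results}

Throughout, $n,r\ge2$ and $k\ge1$, and the constants in $O(\cdot)$ are absolute. Let $q$ be a prime, $G=\mathbb{Z}_q$, and $\omega=e^{2\pi\mathrm{i}/q}$. A \emph{$G$-poset} is a finite poset $P$ on which $G$ acts by automorphisms. Its order complex $\Delta(P)$ has the chains of $P$ as simplices. A \emph{test space} is a finite-dimensional real representation of $G$ with no nonzero fixed vector. One example is the space $W$ of vectors in $\R^G$ with sum zero. For $s<q$, the Fourier coefficients $\hat\nu(a)=\sum_t\nu(t)\omega^{at}$, $1\le a\le s$, map $\R^G$ equivariantly to a test space of dimension $2s$. The \emph{index} $\ind(P)$ is the least dimension of a test space $V$ for which there is a continuous equivariant map $\Delta(P)\to V\setminus\{0\}$, and is infinite if there is none.

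We use two facts from topology. If two order-preserving maps between posets satisfy $\phi\le\psi$ pointwise, then they induce homotopic maps of order complexes \citep{Bjorner95}. Moreover, there is no equivariant map from a $d$-connected $G$-complex to a sphere of dimension at most $d$ with a free $G$-action \citep{Dold83}. The first lemma collects some consequences of these facts and of the definition; see \citet{Matousek03} for arguments of this kind.

\begin{lemma}\label{lem:index}
Let $P$ be a $G$-poset.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $P$ is a union of invariant subposets $P_a$, then $\ind(P)\le\sum_a\ind(P_a)$.
\item Let $y\colon P\to\R^G$ be equivariant. Suppose that for every chain, some linear functional vanishes on the constant vectors and is positive on $y(X)$ for all $X$ in the chain. Then $\ind(P)\le q-1$.
\item Let $X\mapsto U(X)\subseteq G$ be equivariant, with $|U(X)|\le s<q$ for all $X$. If the sets $U(X)$ along every chain have a common element, then $\ind(P)\le2s$.
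\item Let $\emptyset\ne P_1\subseteq\dots\subseteq P_j=P$ be invariant subposets. If every inclusion $\Delta(P_a)\to\Delta(P_{a+1})$ is null-homotopic, then $\ind(P)\ge j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Passing to a subposet does not increase the index, so we may take the $P_a$ to be disjoint. Let $f_a$ witness $\ind(P_a)$. Write a point of $\Delta(P)$ as a convex combination $\sum_a\lambda_az_a$ with $z_a\in\Delta(P_a)$, and send it to $(\lambda_af_a(z_a))_a$.

(b) Extend $y$ affinely over each simplex and project orthogonally to $W$.

(c) The vertices of the barycentric subdivision of $\Delta(P)$ are chains, and its simplices are nested families of chains. Send a chain $\sigma$ to the indicator vector of $\bigcap_{X\in\sigma}U(X)$, and extend affinely. Every vector $\nu$ in the image has between $1$ and $s$ nonzero entries. By the Vandermonde determinant, $\hat\nu(1),\dots,\hat\nu(s)$ are not all zero.

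(d) Let $E_a$ be the join of $a$ copies of the discrete space $G$; it is $(a-2)$-connected. Any element of $P_1$ gives an equivariant map $E_1\to\Delta(P_1)$. The space $E_{a+1}$ consists of $q$ cones over $E_a$, which $G$ permutes freely. An equivariant map $E_a\to\Delta(P_a)$ is null-homotopic in $\Delta(P_{a+1})$, so it extends over one cone, and then equivariantly over the others. We obtain an equivariant map $E_j\to\Delta(P)$. Since $q$ is prime, $G$ acts freely on the sphere of a test space, and Dold's theorem applies.
\end{proof}

The next lemma bounds the index by counting. It is in the spirit of the lemma of \citet{JL84}, and its proof uses correlated sampling \citep{KT02,Holenstein09}. Matrices carry the entrywise Euclidean inner product and norm.

\begin{lemma}\label{lem:compress}
Let $y$ be an equivariant map from a $G$-poset $P$ to the unit sphere of $W^n$, the space of matrices in $\R^{N\times G}$ with zero row sums. Suppose that $y$ takes at most $Q$ values, and that $\|y(X)-y(X')\|\le1/200$ whenever $X\le X'$. Then $\ind(P)=O(\log(2Q))$.
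\end{lemma}

\begin{proof}
Apply the unitary Fourier transform to each row. A unit vector $y\in W^n$ then has complex coordinates $y_b$ with $\sum_b|y_b|^2=1$. The generator of $G$ multiplies $y_b$ by $\omega^{a_b}$, where $a_b\not\equiv0\pmod q$.

A \emph{trial} is an infinite sequence of independent uniformly random pairs $(b,\xi)$, where $b$ is a coordinate and $\xi\in(0,1)$. For a unit vector $y$, let $b(y)$ be the coordinate of the first pair with $\xi<|y_b|^2$, and let $z(y)=y_{b(y)}/|y_{b(y)}|$. Thus $b(y)=b$ with probability $|y_b|^2$. The trial \emph{links} $y$ and $y'$ if $b(y)=b(y')$ and $|z(y)-z(y')|\le1/10$.

Suppose that $\|y-y'\|\le1/200$. By considering the first pair accepted by either vector, we get
\[
\Pr[b(y)\ne b(y')]\le\sum_b\bigl||y_b|^2-|y'_b|^2\bigr|\le2\|y-y'\|\le0.01.
\]
The probability that $b=b(y)$ satisfies $|y_b-y'_b|>|y_b|/20$ is at most $400\|y-y'\|^2\le0.01$. If neither event occurs, then $|z(y)-z(y')|\le2|y_b-y'_b|/|y_b|\le1/10$. So the two vectors are linked with probability at least $0.98$. By Hoeffding's inequality and a union bound over at most $Q^2$ pairs, we can fix $d=O(\log(2Q))$ trials such that $y(X)$ and $y(X')$ are linked in at least $0.9d$ of them whenever $X\le X'$.

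For the $s$th trial, let $\phi_s(X)$ be the vector with entry $z(y(X))$ in coordinate $b(y(X))$ and zeros elsewhere, and extend $\phi_s$ affinely to $\Delta(P)$. This map is equivariant, because $G$ preserves the moduli $|y_b|$, and its values have $\ell_1$-norm at most $1$. Consider a point $\sum_X\lambda_XX$ of $\Delta(P)$ and fix $X_0$ in its support. By averaging, in some trial $s$ the elements $X$ with $y(X)$ linked to $y(X_0)$ have total weight at least $0.9$. At this point, one coordinate of $\phi_s$ has modulus at least $0.9\cdot0.9-0.1>1/2$.

Choose integers $c_b$ with $a_bc_b\equiv1\pmod q$, and define
\[
\psi(v)=\sum_{b:\,|v_b|>1/2}\bigl(|v_b|-\tfrac12\bigr)\bigl(v_b/|v_b|\bigr)^{c_b}.
\]
This is a continuous equivariant map to $\mathbb{C}$, on which the generator acts by $\omega$. If $\|v\|_1\le1$, the sum has at most one term. Hence $(\psi\circ\phi_s)_{s\le d}$ is nowhere zero, and $\ind(P)\le2d$.
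\end{proof}

With these tools in hand, we turn to house allocation. Fix an instance with $m\ge nk$ and a prime $q>10m$. We call the elements of $G$ \emph{positions}. An \emph{interval} is a set of cyclically consecutive positions, and its length is its cardinality. A \emph{schedule} is a sequence $X=(X_t)_{t\in G}$ of subsets of $M$ in which any $n$ consecutive sets are pairwise disjoint. A \emph{state} is a schedule with $|X_t|\ge k$ for all $t$. Schedules are ordered by inclusion at every position, and $G$ acts on them by rotation. Let $\cP$ be the poset of states. The action on $\cP$ is free, since $X_0\ne X_1$ in every state. We first show that spare houses make the index of $\cP$ large.

\begin{lemma}\label{lem:lower}
We have $\ind(\cP)\ge q\left(\frac{m-nk}{2n}-2\right)$.
\end{lemma}

\begin{proof}
Let $b=\lfloor q/n\rfloor$, and let $\cS_T$ be the poset of schedules with $\sum_t|X_t|\ge T$. A house occupies at most $b$ positions in a schedule, and $\cS_{mb}$ is nonempty. We claim that for $T\le mb$, the inclusion $\Delta(\cS_T)\to\Delta(\cS_{T-2})$ is null-homotopic.

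Identify $G$ with $\{0,\dots,q-1\}$. Consider one house, and let $F$ be the set of positions that it occupies. Put $R_a=\{0,n,\dots,(a-1)n\}$, with $R_0=\emptyset$, and
\[
F_a=R_a\cup\bigl(F\cap[an,q-n]\bigr),\qquad F'_a=R_a\cup\bigl(F\cap[(a+1)n,q-n]\bigr).
\]
Then
\[
F\supseteq F_0\supseteq F'_0\subseteq F_1\supseteq F'_1\subseteq\dots\supseteq F'_{b-1}\subseteq F_b=R_b.
\]
Each of these sets depends monotonically on $F$, and its elements are at cyclic distance at least $n$ from each other. Each has size at least $|F|-2$, because $F$ has at most $a+1$ elements below $(a+1)n$ and at most one above $q-n$. The last set does not depend on $F$ and has size at least $|F|$. Carry out these replacements for one house after another. This gives a sequence of order-preserving maps $\cS_T\to\cS_{T-2}$, from the inclusion to a constant map, in which consecutive maps are comparable. The claim follows.

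Lemma~\ref{lem:index}(d) now gives $\ind(\cS_{qk})\ge(mb-qk)/2$. In a chain of $\cS_{qk}\setminus\cP$, the largest schedule has a position $t$ with fewer than $k$ houses. For every $X$ in the chain, $|X_t|$ is then smaller than the average size of the sets of $X$. So $\ind(\cS_{qk}\setminus\cP)<q$ by Lemma~\ref{lem:index}(b). Since $mb\ge mq/n-q$, the lemma follows from Lemma~\ref{lem:index}(a).
\end{proof}

Next, we bring in the preferences. In a state $X$, let agent $i$ value position $t$ by the best bundle contained in $X_t$. Her \emph{level} $\ell_i(X)$ is her highest value for a position, and her \emph{demand} $D_i(X)\ne\emptyset$ is the set of positions with this value. The \emph{demand graph} joins each agent to the positions in her demand. If the agents can be perfectly matched to an interval of length $n$ in this graph, then an envy-free assignment exists. Indeed, give each agent $i$ her best bundle at her matched position. These bundles are disjoint, and agent $i$ values her own at $\ell_i(X)$ and the others at no more than $\ell_i(X)$.

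The \emph{height} of $X$ is $h(X)=\sum_i\ell_i(X)\le nr$. For $X\le X'$, call an agent \emph{exceptional} if her level is higher in $X'$ than in $X$. We will repeatedly use the following observation:
\begin{equation}\label{eq:monotone}
\text{at most $h(X')-h(X)$ agents are exceptional, and all others have $D_i(X)\subseteq D_i(X')$.}
\end{equation}
For real $0<w\le n$, the value of $\lfloor h(X)/w\rfloor$ divides the states into $O(nr/w)$ invariant \emph{$w$-layers}. Two comparable states in the same $w$-layer have fewer than $w$ exceptional agents.

A \emph{hole} is a product $Z\times B\subseteq N\times G$ that contains no edge of the demand graph. Let $a_X(t)$ be the largest area $|Z||B|$ of a hole with $B\subseteq\{t,\dots,t+2n-1\}$. Let $\cP_1$ consist of the states in which the demand of some agent misses an interval of length $\lceil n/2\rceil$. We divide the remaining states into three invariant sets:
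\begin{itemize}[itemsep=1pt]
\item $\cP_2$, where $\min_ta_X(t)<n^2/128$ and $\max_ta_X(t)\ge n^2/64$;
\item $\cP_3$, where $\min_ta_X(t)\ge n^2/128$;
\item $\cP_4$, the rest. Here $\max_ta_X(t)<n^2/64$.
\end{itemize}

\begin{lemma}\label{lem:easy}
We have $\ind(\cP_1)=O(qr)$ and $\ind(\cP_2)=O(qr)$.
\end{lemma}

\begin{proof}
Let $g=\lceil n/2\rceil$ and $d=\lfloor q/(g+1)\rfloor<q$. We first verify the classical fact that a probability vector $\nu\in\R^G$ vanishing on an interval of length $g$ cannot have $\hat\nu(1)=\dots=\hat\nu(d)=0$. Place the positions evenly on the unit circle, and measure angles $\theta\in[-\pi,\pi]$ from the middle of the interval. On the support of $\nu$ we have $|\theta|\ge\gamma$, where $\gamma=\pi(g+1)/q>\pi/(d+1)$. With $c_a=\sin\frac{\pi a}{d+1}$, the trigonometric polynomial
\[
(\cos\theta-\cos\gamma)\,\Bigl|\sum_{a=1}^dc_ae^{\mathrm{i}a\theta}\Bigr|^2
\]
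has degree $d$ and is nonpositive on the support of $\nu$. Its constant term is $(\cos\frac{\pi}{d+1}-\cos\gamma)\sum_ac_a^2>0$. If the Fourier coefficients all vanished, this term would equal its expectation under $\nu$, a contradiction.

Cover $\cP_1$ by $nr$ classes, according to an agent $i$ whose demand misses an interval of length $g$ and the level of this agent. Within a class, send $X$ to the uniform distribution on $D_i(X)$, and extend affinely. An interval missed by the largest state of a chain is missed by all its states. So the first $d$ Fourier coefficients never vanish together, and the class has index at most $2d\le4q/n$. Hence $\ind(\cP_1)\le4qr$.

Divide $\cP_2$ into $O(r)$ layers with $w=n/1024$. For $X\le X'$ in one layer, deleting the exceptional agents from a hole shows that $a_X(t)\ge a_{X'}(t)-n^2/512$ for all $t$. Given a chain, choose $t$ with $a_X(t)\ge n^2/64$ in its largest state, and $t'$ with $a_X(t')<n^2/128$ in its smallest state. Every state of the chain then has $a_X(t)\ge7n^2/512$ and $a_X(t')<5n^2/512$. By Lemma~\ref{lem:index}(b), each layer has index less than $q$.
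\end{proof}

A state in $\cP_3$ may have many large holes, and comparable states need not share them. We therefore work with an average of holes that has minimum norm. This average changes little along a chain, and it is nearly determined by a sparse sample of the demand graph. The sampling step is that of \citet{LY94} for zero-sum games.

\begin{lemma}\label{lem:large}
We have $\ind(\cP_3)=O(qr\log^6n)$.
\end{lemma}

\begin{proof}
Let $b=\lfloor q/(2n)\rfloor\ge q/(4n)$. A \emph{pattern} is obtained by choosing $b$ consecutive disjoint intervals $I_1,\dots,I_b$ of length $2n$, starting anywhere, and taking a union of sets $Z_a\times B_a$ with $Z_a\subseteq N$ and $B_a\subseteq I_a$, one for each $a$. There are at most $q2^{3nb}<e^{2q}$ patterns. To a pattern with indicator matrix $H$ we associate the matrix with entries $\frac1q\sum_{t'}H_{it'}-H_{it}$. Let $\cR\subseteq W^n$ be the convex hull of these matrices. It is invariant and contains $0$. For $Y\in\cR$, entries in the same row differ by at most $1$, and so $\|Y\|\le\sqrt{nq}$.

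For a state $X$, define the concave function
\[
\val_X(Y)=\sum_{i\in N}\min_{t\in D_i(X)}Y_{it}=\min_x\,\langle x,Y\rangle,
\]
where $x$ ranges over the row-stochastic matrices supported on the demand graph. By~\eqref{eq:monotone},
\begin{equation}\label{eq:val}
\val_X(Y)\ge\val_{X'}(Y)-\bigl(h(X')-h(X)\bigr)\qquad\text{for $X\le X'$ and $Y\in\cR$}.
\end{equation}
If $X\in\cP_3$, a pattern made of largest holes gives some $Y\in\cR$ with $\val_X(Y)\ge bn^2/(128q)\ge n/512$. Moreover, $|D_i(X)|\ge q/n$ for all $i$, as $X\notin\cP_1$. Taking each row of $x$ uniform on the demand gives $\|x\|\le n/\sqrt q$, and hence $\val_X(Y)\le n\|Y\|/\sqrt q$ for all $Y$.

Let $\eta=10^{-8}$, $L=\lceil\log_{1+\eta}(1024\sqrt n)\rceil$, and $w=n/(1024L)$. For $0\le j\le L$, put
\[
\tau_j=\frac{n}{1024}+jw,\qquad K_j(X)=\{Y\in\cR:\val_X(Y)\ge\tau_j\},\qquad\rho_j(X)=\min_{Y\in K_j(X)}\|Y\|.
\]
The sets $K_j(X)$ are nonempty, compact and convex, and $\sqrt q/1024\le\rho_j(X)\le\sqrt{nq}$. So there is a least $j<L$ with $\rho_{j+1}(X)\le(1+\eta)\rho_j(X)$. Classify the states of $\cP_3$ by this $j$, by $\lfloor\log_{1+\eta}\rho_j(X)\rfloor$, and by their $w$-layer. There are $O(rL^3)$ classes, all invariant, and it suffices to show that each has index $O(q\log^3n)$.

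Fix a class, and let $Y(X)$ be the point of minimum norm in $K_{j+1}(X)$. Suppose that a convex set contains no point of norm less than $\rho$, and contains points $Y,Y'$ of norm at most $(1+\eta)^2\rho$. The parallelogram law gives $\|Y-Y'\|^2\le4((1+\eta)^4-1)\rho^2$, so
\begin{equation}\label{eq:close}
\|Y-Y'\|\le5\sqrt\eta\,\rho.
\end{equation}
For $X\le X'$ in the class, both $Y(X)$ and $Y(X')$ lie in $K_j(X)$ by~\eqref{eq:val}, and both have norm at most $(1+\eta)^2\rho_j(X)$. They are therefore within distance $5\sqrt\eta\,\rho_j(X)$.

We now approximate $Y(X)$ by a member of a short list. Write $\rho=\rho_j(X)$. Every $Y\in\cR$ with $\|Y\|\le\rho$ has $\val_X(Y)\le\tau_j$, since otherwise a shorter multiple of $Y$ would lie in $K_j(X)$. By the minimax theorem, there is a row-stochastic $x$ supported on the demand graph such that
\begin{equation}\label{eq:minimax}
\langle x,Y\rangle\le\tau_j\qquad\text{for all $Y\in\cR$ with $\|Y\|\le\rho$}.
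\end{equation}
Draw $s=\lceil qn/w^2\rceil$ independent samples from each row of $x$, and let $\tilde x$ be the matrix of empirical frequencies. For fixed $Y\in\cR$, the quantity $\langle\tilde x,Y\rangle$ is a sum of $ns$ independent terms, each ranging over an interval of length at most $1/s$. By Hoeffding's inequality, $\langle\tilde x-x,Y\rangle\ge w$ has probability at most $e^{-2w^2s/n}\le e^{-2q}$. A union bound over the patterns yields an outcome with $\langle\tilde x-x,Y\rangle<w$ for all $Y\in\cR$.

The convex set $\{Y\in\cR:\langle\tilde x,Y\rangle\ge\tau_{j+1}\}$ contains $Y(X)$, and by~\eqref{eq:minimax} all its points have norm greater than $\rho$. Let $\tilde Y(X)$ be its point of minimum norm. By~\eqref{eq:close}, $\|\tilde Y(X)-Y(X)\|\le5\sqrt\eta\,\rho$. We make $\tilde Y$ equivariant by choosing $\tilde x$ for one state in each orbit and rotating it for the others. Within the class, $\tilde Y(X)$ is determined by $\tilde x$. Since $s\ge q/n$ and $ns=O(qL^2)$, the number of possibilities for $\tilde x$ is at most
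\[
\binom{q+s}{s}^n\le\bigl(e(n+1)\bigr)^{ns}=e^{O(q\log^3n)}.
\]

For $X\le X'$ in the class, the triangle inequality gives $\|\tilde Y(X)-\tilde Y(X')\|\le16\sqrt\eta\,\rho_j(X)\le16\sqrt\eta\,\|\tilde Y(X)\|$. After normalization to unit length, these two vectors are within distance $32\sqrt\eta<1/200$. Lemma~\ref{lem:compress} completes the proof.
\end{proof}

In $\cP_4$ there are no large holes, so every failure of Hall's condition is witnessed by a small set of agents or a small set of positions. This is the only case in which we use the absence of an envy-free assignment.

\begin{lemma}\label{lem:small}
If the instance has no envy-free assignment, then $\ind(\cP_4)=O(qr\log^4n)$.
\end{lemma}

\begin{proof}
Let $X\in\cP_4$, let $\lambda\in[1,2]$, and let $I$ be an interval with $3n/4\le|I|\le5n/4$. The subgraph of the demand graph induced by $N$ and $I$ has an \emph{agent side} and a \emph{position side}. Fix a side. For a set $S$ on this side, let $\Gamma_I(S)$ be its neighborhood in the subgraph, and put
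\[
g_I(S)=\lambda|S|-|\Gamma_I(S)|.
\]
This function is supermodular. If $|S|\le n/8$ and $g_I(S)\ge0$, then $S$ has at most $n/4$ neighbors, so it forms a hole with at least $n/2$ vertices on the other side. Thus
\begin{equation}\label{eq:tiny}
|S|\le n/8\ \text{ and }\ g_I(S)\ge0\qquad\text{imply}\qquad|S|<n/32.
\end{equation}
Call $S$ \emph{small} if $|S|\le n/16$. The maximum of $g_I$ over small sets is at least $g_I(\emptyset)=0$, and by~\eqref{eq:tiny} a union of two small sets is either small or has negative value. By supermodularity, the small sets that attain the maximum are closed under union. Denote the largest one by $S_I$. Supermodularity also gives
\begin{equation}\label{eq:uncross}
g_I(S_I\cap R)\ge g_I(R)\qquad\text{for every small $R$}.
\end{equation}

We first divide $\cP_4$ into classes. Let $L=\lceil\log_2n\rceil$, $\kappa=\lfloor n/8\rfloor$, and $\delta=\lfloor\kappa/L\rfloor$. For $0\le j\le L$, put $\lambda_j=1+j/L$, and put $n_j=n-j\delta$ on the agent side and $n_j=n+j\delta$ on the position side. Let $v_j<n$ be the maximum of $g_I(S)$, with $\lambda=\lambda_j$, over all intervals $I$ of length $n_j$ and all small sets $S$.

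Take any interval $I$ of length $n$. It has no perfect matching with the agents, so there is a Hall violator $Z\subseteq N$. With $B=I\setminus\Gamma_I(Z)$, we get a hole $Z\times B$ with $|Z|+|B|>n$. Both $Z$ and $B$ have fewer neighbors than elements, and one of them is small because $|Z||B|<n^2/64$. Hence $v_0\ge1$ on some side. Choose such a side, preferring the agent side. Since $v_L<2^L$, there is a least $j<L$ with $v_{j+1}\le2v_j$, and it has $v_j\ge1$. Let $T$ be the power of two with $T\le v_j<2T$. Classify the states by the side, $j$, $T$, and their $(T/2)$-layer. The classes are invariant. There are $O(L^2)$ choices for the first three parameters and $O(nr/T)$ layers for each, so it suffices to show that a class has index $O(qL^2T/n)$.

Fix a class, and let $\lambda=\lambda_j$. Write $I^\circ$ for $I$ with $\kappa$ positions removed from each end. Define
\[
U(X)=\bigcup_{|I|=n_j}\bigl(\Gamma_I(S_I)\cap I^\circ\bigr)\ \text{ on the agent side},\qquad
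U(X)=\bigcup_{|I|=n_j}S_I\ \text{ on the position side},
\]
where the unions run over intervals. The map $U$ is equivariant. We verify the two conditions of Lemma~\ref{lem:index}(c).

To bound $|U(X)|$, let $c\in\{\delta,\kappa\}$, and consider a group of $c+1$ intervals of length $n_j$ with consecutive starting points. Let $J$ be their intersection on the agent side, and their union on the position side. Then $3n/4\le|J|\le5n/4$. For each $I$ in the group,
\[
g_J(S_I\cup S_J)-g_J(S_J)\ \ge\ g_J(S_I)-g_J(S_I\cap S_J)\ \ge\ g_I(S_I)-g_I(S_I\cap S_J)\ \ge\ 0.
\]
The middle step is an equality on the position side, and holds on the agent side because $J\subseteq I$. By~\eqref{eq:tiny} and the choice of $S_J$, it follows that $S_I\subseteq S_J$. On the agent side we also have $I^\circ\subseteq J$. The group therefore contributes to $U(X)$ only a subset of $\Gamma_J(S_J)$ or of $S_J$, depending on the side. Since $g_J(S_J)\ge0$, this amounts to at most $2|S_J|$ positions.

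With $c=\kappa$, at most $9q/n$ groups cover all the intervals, and $|S_J|<n/32$. This shows that $|U(X)|<q$. With $c=\delta$, at most $9qL/n$ groups suffice, and $|J|=n_{j+1}$. Raising $\lambda$ by $1/L$ then shows that $|S_J|/L\le v_{j+1}<4T$. Hence we also have $|U(X)|\le72qL^2T/n$.

Finally, let $X^0<\dots<X^d$ be a chain in the class, and let $I$ be an interval attaining $v_j$ in $X^d$. Write $g^a$ and $S^a$ for $g_I$ and $S_I$ in the state $X^a$, and let $E^a$ be the set of exceptional agents for $X^a\le X^{a+1}$. Define
\[
R^d=S^d,\qquad R^a=S^a\cap(R^{a+1}\setminus E^a)\quad\text{for $a=d-1,\dots,0$}.
\]
On the position side, removing $E^a$ has no effect. On either side, \eqref{eq:uncross} and \eqref{eq:monotone} give
\[
g^a(R^a)\ge g^a(R^{a+1}\setminus E^a)\ge g^{a+1}(R^{a+1})-2|E^a|.
\]
Thus $g^0(R^0)\ge T-2(h(X^d)-h(X^0))>0$, and $R^0$ is nonempty. On the position side, its elements lie in every $U(X^a)$. On the agent side, take $i\in R^0$. This agent belongs to every $S^a$ and is never exceptional. Since $|I^\circ|\ge n-3\kappa\ge n/2$ and $X^0\notin\cP_1$, there is a position in $D_i(X^0)\cap I^\circ$, and it lies in every $U(X^a)$.
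\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n,r\ge2$ and $k\ge1$. If $n$ agents rank the bundles of $k$ houses in at most $r$ tiers each, and $m\ge nk+Cnr\log^6n$, then an envy-free assignment exists.
\end{theorem}

\begin{proof}
Suppose that an instance with $m\ge nk$ has no envy-free assignment. By Lemma~\ref{lem:index}(a) and Lemmas~\ref{lem:lower}--\ref{lem:small},
\[
q\left(\frac{m-nk}{2n}-2\right)\le\ind(\cP)\le\sum_{a=1}^4\ind(\cP_a)=O(qr\log^6n).
\]
Dividing by $q$ gives $m-nk=O(nr\log^6n)$.
\end{proof}

The theorem has a consequence for cardinal valuations. It requires neither monotonicity nor that a single house have a small effect on the value of a set.

\begin{corollary}\label{cor:eps}
Let $0<\varepsilon<1$, and let $v_1,\dots,v_n\colon2^M\to[0,1]$ be arbitrary. There are disjoint sets $A_1,\dots,A_n$ of equal size that together contain all but $O(\varepsilon^{-1}n\log^6n)$ houses and satisfy $v_i(A_i)\ge v_i(A_j)-\varepsilon$ for all $i,j$. In some instances, these inequalities force $(n-1)(\lceil1/\varepsilon\rceil-1)$ houses to be left out, even if the sizes may differ.
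\end{corollary}

\begin{proof}
Divide $[0,1]$ into $r=\lceil1/\varepsilon\rceil$ intervals of equal length, and use them as tiers. Apply Theorem~\ref{thm:main} with the largest $k\ge1$ that it allows, or take empty sets if there is no such $k$.

For the lower bound, take $n-1$ houses of each value $\frac1{r-1},\frac2{r-1},\dots,1$ and any number of houses of value $0$. Let all agents value a set by its best house, and the empty set at $0$. Since $\frac1{r-1}>\varepsilon$, all assigned sets must have the same value, which can only be $0$.
\end{proof}

We remark that Theorem~\ref{thm:main} does not recover the exact bound of \citet{AFL86} for identical preferences. We do not know whether the factor $\log^6n$ can be removed, or even whether $\mu(n,k,r)=nk+(n-1)(r-1)$ always holds. Our last result proves this equality for two tiers and a prime number of agents. It also shows that the logarithms disappear if we count all houses and not just the spare ones. The averaging of demands in its proof goes back to \citet{Gale84}.

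\begin{theorem}\label{thm:total}
For every prime $q\ge n$,
\[
\mu(n,k,r)\le qk+(q-1)\left(1+\left\lceil\frac{n(r-2)}{q-n+1}\right\rceil\right).
\]
In particular, $\mu(n,k,2)=nk+n-1$ when $n$ is prime, and $\mu(n,k,r)=\Theta(n(k+r))$ for all $n,r\ge2$ and $k\ge1$.
\end{theorem}

\begin{proof}
Suppose that an instance with $m\ge qk$ has no envy-free assignment. Define schedules, states, and demands as before, using the given prime $q$, but now require all $q$ sets of a schedule to be pairwise disjoint. No demand graph has a matching that covers $N$, so every state has a Hall violator.

Removing each house in turn and then inserting it at position $0$ shows that the inclusion $\Delta(\cS_T)\to\Delta(\cS_{T-1})$ is null-homotopic. For $T=q(k-1)+1$, Lemma~\ref{lem:index}(d) gives $\ind(\cS_T)\ge m-T+1$. The sets of a schedule in $\cS_T$ have average size above $k-1$, so $\ind(\cS_T\setminus\cP)\le q-1$ as in Lemma~\ref{lem:lower}. Hence $\ind(\cP)\ge m-qk+1$.

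Put the states of height at most $2n$ in one class. Divide the remaining $n(r-2)$ heights into ranges of at most $q-n+1$ consecutive values, with one class for each range. For a chain $\sigma$ within a class, consider the pairs $(i,\ell)$ such that $\ell\ge2$ and agent $i$ has level $\ell$ somewhere in $\sigma$. There are at most $n$ such pairs in the first class, and at most $n+(q-n)=q$ in the others. For each pair, take the uniform distribution on the demand of $i$ in the smallest state of $\sigma$ where she has level $\ell$, and subtract the uniform distribution on $G$. Let $y(\sigma)\in W$ be the sum of these vectors, and extend $y$ affinely over the barycentric subdivision.

Given a nested family of chains, choose a state $X$ in the smallest one, and a Hall violator $Z$ in $X$ with neighborhood $B$. The agents in $Z$ have level at least $2$, since an agent of level $1$ demands all $q\ge n$ positions. For every chain $\sigma$ in the family and every $i\in Z$, the distribution for the pair $(i,\ell_i(X))$ is supported on $B$. So the entries of $y(\sigma)$ on $B$ sum to at least $|Z|-|B|>0$. Thus $y$ is nowhere zero, and each class has index at most $q-1$. By Lemma~\ref{lem:index}(a), $m-qk+1$ is at most $q-1$ times the number of classes, which proves the bound.

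For the last two claims, take $q=n$ and a prime $q$ between $2n$ and $4n$, respectively, and compare with the lower bound $nk+(n-1)(r-1)$.
\end{proof}

\end{document}
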